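\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bfseries Exponential self-averaging of Poisson polytopes\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure with a log-concave density on $\RR^d$, $d\ge2$, and let $\eta$ be a Poisson process with intensity measure $\gamma\mu$. It is shown that the variance of $\mu(\conv(\eta))$ is at most $C(e^d+\gamma)^{-c}$, with absolute constants $c,C>0$, and that the lower tail is sub-Gaussian on this scale. The supremum of the variance over $\gamma$ is at least $e^{-Cd}$, and the corresponding upper tail bound fails for the simplex. The same variance and lower tail bounds hold for the volume fraction spanned by uniform points on the boundary of any convex body. For uniform points inside a convex body, at every intensity, the normalized $i$-th intrinsic volume has variance at most $Ce^{-ci}$ and the missed volume has relative variance at most $Ce^{-cd}$. The proofs rest on an estimate for overlapping caps, which uses the slicing theorem.
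\end{abstract}

\section{Introduction}

Random polytopes have mainly been analysed in two asymptotic regimes. In the first one the dimension is fixed and the number of points grows. Here much is known about fluctuations. Variance bounds are due to Reitzner \cite{Reitzner} and to B\'ar\'any and Reitzner \cite{BaRe}, and deviation inequalities can be found in \cite{Brunel,GrT,RVW,Vu}. Recently, Pafis \cite{Pafis2} estimated the missed measure for arbitrary log-concave distributions. The constants in these results depend on the dimension, and often on the underlying convex body. In the second regime the dimension tends to infinity. Starting with Dyer, F\"uredi and McDiarmid \cite{DFM}, one asks for the number of points at which the \emph{expected} measure of the polytope passes from $0$ to $1$, see \cite{BGP2,GT,Pafis1}. For the ball, the profile of this transition was found by Bonnet, Kabluchko and Turchi \cite{BKT}. Outside the transition window the measure of the polytope is concentrated simply because its mean is close to $0$ or $1$. We know of no general result on its fluctuations inside the window.

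Gusakova, Sambale and Th\"ale \cite[Section 5.1]{GST} gave bounds which are explicit in all parameters. They consider probability measures $\mu,\zeta$ on $\RR^d$ vanishing on hyperplanes, a Poisson process $\eta$ with intensity measure $\gamma\mu$, and the $\zeta$-content
\[
F:=\zeta(\conv(\eta)).
\]
Their bounds for the upper and the lower tail are $e^{-ct^2/(d+1)}$ and $e^{-ct^2/\gamma}$. For the normalized $i$-th intrinsic volume, $i+1$ takes the place of $d+1$. Since $0\le F\le1$, such bounds leave room for fluctuations of order one, and for general measures these do occur (Remark \ref{rem:general}). However, the two main examples in \cite{GST} are special: $\zeta$ is the uniform distribution on a convex body $K$, and the points are uniform in $K$, model (In), or on its boundary, model (Bd). This raises the question of how large the fluctuations in these models can be when $K$ and $\gamma$ are arbitrary, and whether a high dimension makes them larger or smaller.

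We show that it makes them exponentially small. Let $d\ge2$. If $\mu=\zeta$ has a log-concave density, and also in model (Bd), then for all $\gamma>0$ and $t\ge0$,
\begin{equation}\label{eq:intro}
\VV(F)\le C(e^d+\gamma)^{-c}\qquad\text{and}\qquad
\PP(F\le\EE[F]-t)\le2\exp\{-c(e^d+\gamma)^ct^2\},
\end{equation}
where $\VV$ is the variance and $c,C>0$ are absolute constants (Theorem \ref{thm:main}). Neither smoothness nor symmetry is needed. Thus $F$ is asymptotically deterministic throughout the transition window, wherever this window lies and however wide it is. The variance bound carries over to a fixed number of independent points. For every log-concave $\mu=\zeta$ we also prove $\sup_\gamma\VV(F)\ge e^{-Cd}$, so that the exponential order in $d$ is correct. The two tails behave differently. By \eqref{eq:intro}, a fixed deviation below the mean has doubly exponentially small probability, whereas in the simplex a fixed deviation above the mean can have probability at least $e^{-Cd^2\log d}$.

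The reason for \eqref{eq:intro} is geometric. Adding a point to $\eta$ can move two locations into the convex hull only if this point belongs to every empty half-space containing either of them. We therefore have to show that the relevant caps at two typical locations hardly overlap. In fixed dimension this is done by cap coverings \cite{BL,Reitzner,Vu}, at the price of factors that are at least exponential in $d$. In Section \ref{sec:caps} we prove an overlap estimate which \emph{gains} an exponential factor. Section \ref{sec:diff} turns it into a deterministic bound for the difference operator of a truncated functional, and Section \ref{sec:main} deduces \eqref{eq:intro}. Section \ref{sec:appl} contains two further applications. The first gives the bounds \eqref{eq:intro}, with $e^i$ in place of $e^d+\gamma$, for the normalized $i$-th intrinsic volume. It covers all $i\ge1$ in model (In) and $i\ge C\log d$ in model (Bd). The second concerns model (In) only. It states that $\VV(F)\le Ce^{-cd}(1-\EE[F])^2$ for every $\gamma$, and yields a corresponding bound for the number of vertices.

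Our argument depends on the solution of the slicing problem by Klartag and Lehec \cite{KL}. The use of the gradient of the logarithmic Laplace transform as a transport map comes from Klartag \cite{Klartag} and Klartag and Milman \cite{KM}. Other borrowed ideas are credited where they appear. We do not optimize $c$. In particular, for fixed $d$ and $\gamma\to\infty$ the known rates for smooth bodies and polytopes are better than \eqref{eq:intro}.

\section{Overlapping caps of log-concave measures}\label{sec:caps}

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. Half-spaces are closed, $|A|$ is the Lebesgue measure of $A$, and $A^\circ$ is its polar. For sets not known to be measurable we use outer measure. By a \textbf{log-concave measure} we mean a probability measure with a log-concave density. The \textbf{depth} of $z\in\RR^n$ with respect to a probability measure $\lambda$ is
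\[
q_\lambda(z):=\inf\{\lambda(H):H\text{ a half-space containing }z\}.
\]
We use the following known results, see \cite{BGVV} for the first two.
\begin{itemize}
\item[(i)] The barycentre of a log-concave measure has depth at least $1/e$ (Gr\"unbaum).
\item[(ii)] Every convex body $T\subset\RR^n$ has an interior point $s$ with $|T|\,|(T-s)^\circ|\le(C/n)^n$ (Blaschke--Santal\'o). Moreover, $|T|\,|(T-T)^\circ|\ge(c/n)^n$ (Bourgain--Milman and Rogers--Shephard).
\item[(iii)] Every log-concave probability density $g$ on $\RR^n$ satisfies $c^n\le(\sup g)^2\det\Cov(g)\le C^n$. The upper bound is the slicing theorem \cite{KL}.
\item[(iv)] Every log-concave measure $\lambda$ on $\RR^n$ satisfies $e^{-Cn}\le\int q_\lambda\,\dint\lambda\le Ce^{-cn}$, by \cite{BGP1} and (iii). In particular, there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:deep}
\lambda(q_\lambda\ge e^{-C_1n})\ge e^{-C_1n}.
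\end{equation}
\end{itemize}

For the rest of this section, fix a log-concave measure $\lambda$ on $\RR^n$ with density $g$. Write $q=q_\lambda$ and let $\Omega$ be the interior of the support of $\lambda$. Put
\[
\Lambda(\theta):=\log\int e^{\ip{\theta}{y}}\,\lambda(\dint y),\qquad
\Lambda^*(x):=\sup_\theta\big(\ip{\theta}{x}-\Lambda(\theta)\big).
\]
The set $\Theta:=\{\Lambda<\infty\}$ is open, because integrable log-concave functions decay exponentially. Also $\{\Lambda^*<\infty\}=\Omega$, and $\nabla\Lambda:\Theta\to\Omega$ is a diffeomorphism with inverse $\nabla\Lambda^*$, see \cite[Chapter 9]{BN}. For $\theta\in\Theta$ the log-concave density $g_\theta:=e^{\ip{\theta}{\cdot}-\Lambda(\theta)}g$ has barycentre $\nabla\Lambda(\theta)$ and covariance matrix $\nabla^2\Lambda(\theta)$. Define $h(\theta):=\sup g_\theta$ and $h^*(x):=h(\nabla\Lambda^*(x))$. Then (iii) gives
\begin{equation}\label{eq:jac}
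\det\nabla^2\Lambda(\theta)\ge c^nh(\theta)^{-2},\qquad\det\nabla^2\Lambda^*(x)\ge c^nh^*(x)^2.
\end{equation}

We compare points $x$ with parameters $\theta$ by means of
\[
\Delta(x,\theta):=\Lambda^*(x)+\Lambda(\theta)-\ip{\theta}{x}\in[0,\infty].
\]
For $L>0$, $\theta\in\Theta$ and $x\in\Omega$ the \textbf{sections}
\[
A_L(\theta):=\{y:\Delta(y,\theta)\le L\}\subset\Omega,\qquad B_L(x):=\{\xi:\Delta(x,\xi)\le L\}\subset\Theta
\]
are convex bodies with interior points $\nabla\Lambda(\theta)$ and $\nabla\Lambda^*(x)$, respectively. We also need the sets
\begin{align*}
Q(\theta)&:=\{\xi:\Lambda(\theta+\xi)+\Lambda(\theta-\xi)-2\Lambda(\theta)\le2L\},\\
Q^*(x)&:=\{y:\Lambda^*(x+y)+\Lambda^*(x-y)-2\Lambda^*(x)\le2L\}.
\end{align*}
Since $\Delta\ge0$, they satisfy
\begin{equation}\label{eq:thick}
\Delta(x,\theta+\xi)\le2\Delta(x,\theta)+2L,\qquad\Delta(x+y,\theta)\le2\Delta(x,\theta)+2L
\end{equation}
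for $\xi\in Q(\theta)$ and $y\in Q^*(x)$. In this section $a\lesssim b$ means $a\le e^{C(n+L)}b$, and $\rho:=(L/n)^{n/2}$.

\begin{lemma}[Volume of sections]\label{lem:sections}
Let $\theta\in\Theta$ and $x\in\Omega$.
\begin{itemize}
\item[(a)] If $\Delta(x,\theta)\le L$, then $h(\theta)\lesssim h^*(x)\lesssim h(\theta)$.
\item[(b)] $|A_L(\theta)|\lesssim\rho/h(\theta)$ and $|B_L(x)|\lesssim\rho\,h^*(x)$.
\item[(c)] $|Q(\theta)|\gtrsim\rho\,h(\theta)$ and $|Q^*(x)|\gtrsim\rho/h^*(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) With $\theta':=\nabla\Lambda^*(x)$ we have $\int g_{\theta'}\log(g_{\theta'}/g_\theta)=\Delta(x,\theta)$. Jensen's inequality gives $\int\sqrt{g_\theta g_{\theta'}}\ge e^{-L/2}$. Integrating $\sqrt{g_\theta(y)g_\theta(y_0)}\le g_\theta((y+y_0)/2)$ in $y$ and optimizing in $y_0$ shows that $\int\sqrt{g_\theta}\le2^nh(\theta)^{-1/2}$. Hence $h(\theta)\le4^ne^Lh(\theta')$. The roles of $\theta$ and $\theta'$ in the last step can be exchanged.

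(b) Let $T:=B_L(x)$ and $\varphi:=\Delta(x,\cdot)$, so that $0\le\varphi\le L$ on $T$. Choose $s$ as in (ii). If $\xi\in(s+T)/2$ and $\xi'\in T$, then $\xi+(\xi'-s)/2\in T$, and convexity yields $\ip{\nabla\varphi(\xi)}{\xi'-s}\le2L$. Thus $\nabla\varphi$ maps $(s+T)/2$ injectively into $2L(T-s)^\circ$. By \eqref{eq:jac} and (a), its Jacobian is $\gtrsim h^*(x)^{-2}$ there. Consequently,
\[
2^{-n}|T|\,h^*(x)^{-2}\lesssim(2L)^n|(T-s)^\circ|\lesssim\rho^2/|T|,
\]
which is the second bound. The first follows in the same way with $T=A_L(\theta)$ and $\varphi=\Delta(\cdot,\theta)$, where the Jacobian is $\gtrsim h(\theta)^2$.

(c) Put $b:=\nabla\Lambda(\theta)$, $T:=A_L(\theta)-b$ and $\varphi(y):=\Delta(b+y,\theta)$. The function $\varphi$ is convex and non-negative, $\varphi(0)=0$, and its Legendre transform is
\[
\varphi^*(\xi)=\Lambda(\theta+\xi)-\Lambda(\theta)-\ip{\xi}{b}.
\]
For $y\notin T$, convexity gives $\varphi(y)\ge L\|y\|_T$, where $\|\cdot\|_T$ is the gauge of $T$. For $\xi\in LT^\circ$ we have $\ip{\xi}{y}\le L\|y\|_T$ for all $y$, and so $\varphi^*(\xi)\le L$. It follows that $L(T-T)^\circ\subset Q(\theta)$. By (ii) and (b), $|Q(\theta)|\gtrsim\rho^2/|T|\gtrsim\rho\,h(\theta)$. Exchanging $\Lambda$ and $\Lambda^*$ proves the other bound.
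\end{proof}

We shall have to follow chains of sections. We do so by double counting, which avoids the need for a triangle inequality for $\Delta$.

\begin{lemma}[Chains of sections]\label{lem:chain}
Let $\theta_0\in\Theta$. The set $N$ of all $z$ for which there exist $x$ and $\theta$ with
\begin{equation}\label{eq:chain}
\Delta(x,\theta_0)\le L,\qquad\Delta(x,\theta)\le L,\qquad\Delta(z,\theta)\le L
\end{equation}
satisfies $|N|\lesssim\rho/h(\theta_0)$.
\end{lemma}
\begin{proof}
Write $h_0:=h(\theta_0)$. Let $W\subset\RR^{3n}$ be the set of triples $(x,\theta,z)$ satisfying \eqref{eq:chain} with $10L$ in place of $L$. This replacement changes $\rho$ only by the factor $10^{n/2}$. Integrating over $z$, then $\theta$, then $x$, we obtain from Lemma \ref{lem:sections} (a) and (b) that
\[
|W|\lesssim\frac{\rho}{h_0}\cdot\rho h_0\cdot\frac{\rho}{h_0}=\frac{\rho^3}{h_0}.
\]
Now let $z\in N$, with $x,\theta$ as in \eqref{eq:chain}. If $y\in Q^*(x)$ and $\xi\in Q(\theta)$, then \eqref{eq:thick} gives
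\[
\Delta(x+y,\theta_0)\le4L,\qquad\Delta(z,\theta+\xi)\le4L,\qquad\Delta(x+y,\theta+\xi)\le2\Delta(x,\theta+\xi)+2L\le10L.
\]
So the fibre of $W$ over $z$ contains a translate of $Q^*(x)\times Q(\theta)$. By Lemma \ref{lem:sections} (a) and (c) its volume is $\gtrsim\rho^2$. Fubini's theorem completes the proof.
\end{proof}

Next we attach a parameter to each half-space. Comparisons of this kind between tails and Laplace transforms are known, see \cite{BC} and, for convex bodies, \cite{Pafis1}. For $p\in(0,1]$ let
\[
\beta:=\begin{cases}e\sqrt n\wedge e\log(e/p)&\text{if $\lambda$ is uniform on a convex body},\\ e\log(e/p)&\text{otherwise},\end{cases}
\]
where $\wedge$ denotes the minimum.

\begin{lemma}[From half-spaces to parameters]\label{lem:tilt}
For every half-space $H$ with $\lambda(H)\le p$ there is $\theta_H\in\Theta$ such that $e^{\Lambda(\theta_H)-\ip{\theta_H}{y}}\le\beta p$ for all $y\in H$.
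\end{lemma}
\begin{proof}
For $p=1$ take $\theta_H=0$. Otherwise enlarge $H=\{\ip{u}{\cdot}\ge a\}$ so that $\lambda(H)=p$. Let $Y:=\ip{u}{X}-a$, where $X$ has distribution $\lambda$. It suffices to find $r\ge0$ with $\EE[e^{rY}]\le\beta p$ and to put $\theta_H:=ru$.

The function $\PP(Y\ge s)$ is log-concave in $s$, hence at most $1\wedge pe^{-bs}$ for some $b>0$. So $bY-\log p$ is stochastically dominated by a standard exponential variable. With $\varepsilon:=1/\log(e/p)$ we get $\EE[e^{(1-\varepsilon)bY}]\le p^{1-\varepsilon}/\varepsilon\le ep\log(e/p)$.

If $\lambda$ is uniform on a convex body, then $\PP(Y\ge s)^{1/n}$ is concave where it is positive, by the Brunn--Minkowski inequality. Thus $\PP(Y\ge s)\le p(1-bs/n)_+^n$ for some $b>0$, and
\[
\EE[e^{bY}]\le p\int_{-\infty}^ne^v(1-v/n)^n\,\dint v=p\,\frac{e^nn!}{n^n}\le e\sqrt n\,p.\qedhere
\]
\end{proof}

Fix $p\in(0,1]$ and $R\ge e$. Call a half-space $H$ \textbf{small} if $\lambda(H)\le p$, and a point $z$ \textbf{deep} if $q(z)\ge p/R$. For a small half-space $H_0$, let $N_{p,R}(H_0)$ be the set of deep points which lie in some small half-space $H$ such that $H\cap H_0$ contains a deep point.

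\begin{proposition}[Overlapping caps]\label{prop:caps}
There is an absolute constant $C_0\ge1$ such that for every small half-space $H_0$,
\begin{equation}\label{eq:capsA}
\lambda(N_{p,R}(H_0))\le e^{-n}(R\beta)^{C_0}\,p.
\end{equation}
If $\Omega$ is bounded, then also
\begin{equation}\label{eq:capsB}
|N_{p,R}(H_0)|\le Ce^{-cn}R^{C_0}\,|\Omega|.
\end{equation}
\end{proposition}
\begin{proof}
Put $L:=\log(R\beta)$ and $\theta_0:=\theta_{H_0}$. Markov's inequality gives $q(x)\le e^{-\Lambda^*(x)}$. By Lemma \ref{lem:tilt}, a deep point $x$ in a small half-space $H$ therefore satisfies
\[
\Delta(x,\theta_H)\le\log(R/p)+\log(\beta p)=L.
\]
Hence $N_{p,R}(H_0)$ is contained in the set $N$ of Lemma \ref{lem:chain}. If $z\in N_{p,R}(H_0)$ and $H$ is a corresponding half-space, then $g(z)\le\beta p\,g_{\theta_H}(z)\lesssim p\,h(\theta_0)$, by Lemma \ref{lem:tilt} and two applications of Lemma \ref{lem:sections} (a). Since $h(\theta_0)\ge1/|\Omega|$, we obtain
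\[
\lambda(N_{p,R}(H_0))\le e^{C(n+L)}\rho\,p,\qquad|N_{p,R}(H_0)|\le e^{C(n+L)}\rho\,|\Omega|.
\]
The factor $\rho$ now absorbs all exponential losses. Indeed, with $a:=e^{2C+2}$,
\[
e^{Cn}\rho=e^{-n}(aL/n)^{n/2}\le e^{-n}e^{aL/2}.
\]
This proves \eqref{eq:capsA}. Writing $\ell:=\log(e/p)$, it also proves
\begin{equation}\label{eq:vol1}
|N_{p,R}(H_0)|\le e^{-n}(eR\ell)^{C_0}|\Omega|.
\end{equation}

To remove $\ell$ we show that
\begin{equation}\label{eq:vol2}
|N_{p,R}(H_0)|\le n\tau|\Omega|,\qquad\tau:=\frac{4\log R}{\ell}.
\end{equation}
We may assume that $\tau<1$, so that $\ell>4$, and that $\lambda$ has barycentre $0$. The function $q$ is log-concave, being an infimum of log-concave functions. For $z$ in the convex set $A:=\{q\ge p/R\}$, which contains $0$, fact (i) therefore gives
\[
\log q((1-\tau)z)\ge(1-\tau)\log(p/R)-\tau\ge\log p+\tau(\ell-2)-\log R>\log p.
\]
Thus $N_{p,R}(H_0)\subset A\setminus(1-\tau)A$, and \eqref{eq:vol2} follows. Using \eqref{eq:vol1} if $\ell\le e^{n/(2C_0)}$ and \eqref{eq:vol2} otherwise, we arrive at \eqref{eq:capsB}.
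\end{proof}

\section{Estimates for the difference operator}\label{sec:diff}

Let $\mu$ and $\zeta$ be probability measures on $\RR^n$, let $\gamma>0$, and let $\eta$ be a Poisson process with intensity measure $\gamma\mu$. We write $P:=\conv(\eta)$ and $F:=\zeta(P)$. The \textbf{difference operator} of a functional $G$ is $D_xG:=G(\eta+\delta_x)-G(\eta)$. A half-space $H$ is \textbf{empty} if $\eta(H)=0$. Since $z\notin P$ as soon as $z$ lies in an empty half-space,
\begin{equation}\label{eq:trivial}
\PP(z\notin P)\ge e^{-\gamma q_\mu(z)},\qquad\PP(z\in P)\le\gamma q_\mu(z).
\end{equation}
The following converse uses the subsampling idea of Clarkson and Shor \cite{CS}. Bounds similar to \eqref{eq:outside} can be found in \cite{HLO}.

\begin{lemma}[Empty half-spaces]\label{lem:thin}
Let $z\in\RR^n$ and $s>0$. The probability that $z\notin P$, but $z$ lies in no empty half-space $H$ with $\mu(H)<s$, is at most $2^ne^{-\gamma s/2}$. In particular,
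\begin{equation}\label{eq:outside}
\PP(z\notin P)\le2^ne^{-\gamma q_\mu(z)/2}.
\end{equation}
\end{lemma}
\begin{proof}
For a non-empty finite configuration $\xi$ with $z\notin\conv(\xi)$, let $\pi$ be the point of $\conv(\xi)$ nearest to $z$, and put $H(\xi):=\{y:\ip{y-z}{z-\pi}\ge0\}$. For the empty configuration fix any half-space containing $z$. Then $H(\xi)$ contains $z$ and no point of $\xi$. By Carath\'eodory's theorem, applied in a supporting hyperplane, $\pi$ lies in the convex hull of at most $n$ points of $\xi$. Every subconfiguration containing these points produces the same half-space.

Split $\eta=\eta'+\eta''$ by independent fair coin tosses. On the event in question we have $\mu(H(\eta))\ge s$, and $H(\eta')=H(\eta)$ with conditional probability at least $2^{-n}$. In that case $z\notin\conv(\eta')$, $\mu(H(\eta'))\ge s$ and $\eta''(H(\eta'))=0$. This has probability at most $e^{-\gamma s/2}$, because $\eta''$ is a Poisson process with intensity measure $\gamma\mu/2$, independent of $\eta'$.
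\end{proof}

To include boundary points we allow $\mu$ to differ from a log-concave measure $\lambda$. Let $M\ge3$ and let $S\subset\RR^n$ be a Borel set. We call $\mu$ \textbf{$M$-comparable} to $\lambda$ on $S$ if every half-space $H$ meeting $S$ has a translate $\hat H\supset H$ such that, for all half-spaces $H,H'$ meeting $S$,
\begin{equation}\label{eq:comp}
\mu(H)\le M\lambda(H),\qquad\lambda(\hat H)\le M\mu(H),\qquad\mu(H\cap H')\le M\lambda(\hat H\cap\hat H').
\end{equation}
This holds with $S=\RR^n$ if $\mu=\lambda$. It is preserved if $\mu$, $\lambda$ and $S$ are projected onto a subspace.

\begin{lemma}[Surface measure]\label{lem:surface}
Let $K\subset\RR^d$, $d\ge2$, be a convex body with barycentre $0$. Let $\lambda$ be the uniform distribution on $K$ and $\mu$ the normalized surface measure on $\partial K$. For $M\ge12d^3$, the measure $\mu$ is $M$-comparable to $\lambda$ on $S:=(1-12d^2/M)K$, and $\lambda(S^c)\le12d^3/M$.
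\end{lemma}
\begin{proof}
The last assertion is Bernoulli's inequality. Let $\sigma$ denote $(d-1)$-dimensional Hausdorff measure. A convex body $A$ with inradius $r(A)$ satisfies $|A|\le r(A)\sigma(\partial A)\le d|A|$. A cap $A=K\cap H$ has $r(A)\le r(K)$ and $\sigma(\partial A)\le2\sigma(\partial K\cap H)$, because the projection of $\partial K\cap H$ onto $\partial H$ covers $K\cap\partial H$. Hence
\begin{equation}\label{eq:surf1}
\lambda(H)\le2d\,\mu(H).
\end{equation}

Put $s:=12d^2/M$ and $t:=s/(d(d+1))$. Let $W$ and $X$ be independent with distributions $\mu$ and $\lambda$. For every convex body $B$, monotonicity of the surface area gives $\sigma(\partial K\cap B)\le\sigma(\partial B)$. Therefore the density of $(1-t)W+tX$ at $y\in K$ is
\[
\frac1{t^d|K|}\,\mu\Big(\frac{y-tK}{1-t}\Big)\le\frac1{t^d|K|}\Big(\frac t{1-t}\Big)^{d-1}\le\frac e{t|K|}.
\]
For $H=\{\ip{u}{\cdot}\ge a\}$ with a unit vector $u$, let $w$ be the width of $K$ in direction $u$ and put $\hat H:=\{\ip{u}{\cdot}\ge a-tw\}$. If $W\in H$, then $(1-t)W+tX\in\hat H$. Thus
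\begin{equation}\label{eq:surf2}
\mu(H\cap H')\le\frac et\,\lambda(\hat H\cap\hat H').
\end{equation}
Finally, let $y_0$ maximize $\ip{u}{\cdot}$ on $K$. Since $0$ is the barycentre, $\ip{u}{y_0}\ge w/(d+1)$. If $H$ meets $(1-s)K$, it follows that $\ip{u}{y_0}-a\ge sw/(d+1)=dtw$. So the homothety with centre $y_0$ and ratio $d/(d+1)$ maps $K\cap\hat H$ into $K\cap H$, whence $\lambda(\hat H)\le e\lambda(H)$. Together with \eqref{eq:surf1} and \eqref{eq:surf2}, the latter also for $H'=H$, this gives \eqref{eq:comp}, as $e^2/t\le M$ and $2ed\le M$.
\end{proof}

We now truncate $F$. Let $J_z$ be the indicator of the event that $z$ lies in an empty half-space $H$ with $\mu(H)<M/\gamma$. This is an open condition on $z$ and the points of $\eta$, so $J_z$ is jointly measurable. Put $Z:=\{z\in S:q_\mu(z)\ge1/(M\gamma)\}$ and
\[
G:=\int_ZJ_z\,\zeta(\dint z),\qquad U:=\int_Z\big(\one\{z\notin P\}-J_z\big)\,\zeta(\dint z),\qquad U':=\zeta(P\setminus Z).
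\]
All three functionals take values in $[0,1]$, and
\begin{equation}\label{eq:dec}
F=\zeta(Z)-G-U+U'.
\end{equation}

\begin{proposition}[Estimates for the truncation]\label{prop:diff}
Suppose that $\mu$ is $M$-comparable to a log-concave measure $\lambda$ on $S$. Put $p:=1\wedge(M^2/\gamma)$, $R:=eM^4$ and $\nu:=\sup\zeta(N_{p,R}(H_0))$, where $H_0$ runs through all half-spaces with $\lambda(H_0)\le p$. Then, for every finite configuration, $D_xG\le0$ and
\begin{equation}\label{eq:grad}
\gamma\int(D_xG)^2\,\mu(\dint x)\le\frac{G^2}M+M\nu\,G.
\end{equation}
Moreover, $\EE[U]\le2^ne^{-M/2}$ and $\EE[U']\le\zeta(S^c)+1/M$.
\end{proposition}
\begin{proof}
The last two bounds follow from Lemma \ref{lem:thin} and \eqref{eq:trivial}. Clearly $D_xJ_z\le0$, with equality if $J_z=0$. For each $z\in Z$ with $J_z=1$ choose an empty half-space $H_z\ni z$ with $\mu(H_z)<M/\gamma$. If $x\notin H_z$, then $D_xJ_z=0$. For two such points $z,z'$ it follows that
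\[
I(z,z'):=\gamma\int(D_xJ_z)(D_xJ_{z'})\,\mu(\dint x)\le\gamma\mu(H_z\cap H_{z'})\le M.
\]
Suppose that $I(z,z')>1/M$. By \eqref{eq:comp}, the half-spaces $\hat H_z$ and $\hat H_{z'}$ are small, and
\[
\lambda(\hat H_z\cap\hat H_{z'})\ge\frac1{M^2\gamma},\qquad q_\lambda(z')\ge\frac1{M^2\gamma}\ge\frac pR.
\]
Apply (i) to $\lambda$ conditioned on the convex set $\hat H_z\cap\hat H_{z'}$. Its barycentre belongs to this set and has $\lambda$-depth at least $1/(eM^2\gamma)\ge p/R$. Hence $z'\in N_{p,R}(\hat H_z)$. For fixed $z$, the integral of $I(z,z')$ over $\{z'\in Z:J_{z'}=1\}$ is therefore at most $G/M+M\nu$. Integration over $z$ gives \eqref{eq:grad}.
\end{proof}

\section{Variance and concentration bounds for the $\zeta$-content}\label{sec:main}

From now on $d\ge2$, and we consider the following models in $\RR^d$.
\begin{itemize}
\item[(LC)] $\mu=\zeta=\lambda$ is an arbitrary log-concave measure.
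\item[(In)] $\mu=\zeta=\lambda$ is the uniform distribution on a convex body $K$. This is a special case of (LC).
\item[(Bd)] $\zeta=\lambda$ is the uniform distribution on a convex body $K$, and $\mu$ is the normalized surface measure on $\partial K$. Unlike in \cite{GST}, $K$ need not be smooth.
\end{itemize}
We take $S=\RR^d$ in the first two models. In the third we centre $K$ and take $S$ from Lemma \ref{lem:surface}.

Two inequalities for bounded Poisson functionals $G$ will be used. The first is the Poincar\'e inequality $\VV(G)\le\gamma\,\EE\int(D_xG)^2\,\mu(\dint x)$. The second states that if $D_xG\le0$ and $\gamma\int(D_xG)^2\,\mu(\dint x)\le v$ for all configurations, then
\begin{equation}\label{eq:Wu}
\PP(G\ge\EE[G]+t)\le e^{-t^2/(2v)},\qquad t\ge0.
\end{equation}
See Wu \cite{Wu} and \cite[Corollary 3.3]{BP}. In the notation of \cite{GST} the hypothesis implies $V^+\le v$ for $G$.

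\begin{lemma}[Removing the truncation]\label{lem:remove}
Let $F,G,U,U'$ be Poisson functionals with values in $[0,1]$ such that $F+G+U-U'$ is constant. Suppose that, for some $v>0$ and all configurations,
\[
D_xG\le0,\qquad\gamma\int(D_xG)^2\,\mu(\dint x)\le v,
\]
and that $\EE[U]\le e^{-1/v}$ and $\EE[U']\le v$. Then $\VV(F)\le9v$ and $\PP(F\le\EE[F]-t)\le2e^{-t^2/(18v)}$ for $t\ge0$.
\end{lemma}
\begin{proof}
Each of $G,U,U'$ has variance at most $v$, which gives the first claim. For the second we may assume that $12v\le t^2\le1$, so that $v\le t/12$. Since $\EE[F]-F\le G-\EE[G]+U+v$, inequality \eqref{eq:Wu} and Markov's inequality yield
\[
\PP(F\le\EE[F]-t)\le\PP(G\ge\EE[G]+t/3)+\PP(U\ge t/2)\le e^{-t^2/(18v)}+\frac2t\,e^{-1/v}.
\]
As $2/t\le1/(6v)\le e^{1/(2v)}$, the second term does not exceed the first.
\end{proof}

\begin{theorem}[Self-averaging of the $\zeta$-content]\label{thm:main}
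There are absolute constants $c,C>0$ such that in the models {\rm(LC)} and {\rm(Bd)}, for all $d\ge2$, $\gamma>0$ and $t\ge0$, the functional $F=\zeta(\conv(\eta))$ satisfies
\[
\VV(F)\le C(e^d+\gamma)^{-c}\qquad\text{and}\qquad\PP(F\le\EE[F]-t)\le2\exp\{-c(e^d+\gamma)^ct^2\}.
\]
\end{theorem}
\begin{proof}
Put $\Gamma:=e^d+\gamma$ and $M:=\Gamma^\alpha$, where $\alpha:=1/(16C_0+12)$. Since $0\le F\le1$, we may assume that $\Gamma$ exceeds a large absolute constant. As $d\le\log\Gamma$, we then have
\[
12d^3+1\le\sqrt M\qquad\text{and}\qquad2^de^{-M/2}\le e^{-\sqrt M}.
\]
In particular, Proposition \ref{prop:diff} applies in both models. Using \eqref{eq:capsA} and $p(\log(e/p))^{C_0}\le C\sqrt p$, we find
\[
\nu\le Ce^{-d}M^{4C_0}\sqrt p\le CM^{4C_0+1}e^{-d}(1\wedge\gamma^{-1/2})\le CM^{4C_0+1}\Gamma^{-1/2}.
\]
Hence $M^2\nu\le C\Gamma^{-1/4}\le1$, and the right side of \eqref{eq:grad} is at most $2/M$. So the decomposition \eqref{eq:dec} satisfies the assumptions of Lemma \ref{lem:remove} with $v=M^{-1/2}=\Gamma^{-\alpha/2}$.
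\end{proof}

\begin{corollary}[Independent points]\label{cor:iid}
In the models {\rm(LC)} and {\rm(Bd)}, let $F_k$ be the $\zeta$-content of the convex hull of $k\ge1$ independent points with distribution $\mu$. Then $\VV(F_k)\le C(e^d+k)^{-c}$.
\end{corollary}
\begin{proof}
Construct all $F_j$ from one sequence of points and put $a_j:=\EE[F_j]$. If $z$ is in the convex hull of $j+1$ points, then by Carath\'eodory's theorem there are at most $d+1$ of them whose deletion uncovers $z$. By exchangeability, $0\le a_{j+1}-a_j\le(d+1)/(j+1)$. Together with $0\le a_j\le1$ this gives $|a_j-a_k|\le2(d+1)|j-k|/k$ for all $j$. If $\Pi$ is an independent Poisson variable with mean $k$, monotonicity implies $\EE(F_\Pi-F_k)^2\le\EE|a_\Pi-a_k|\le2(d+1)/\sqrt k$. Thus
\[
\VV(F_k)\le2\VV(F_\Pi)+4(d+1)/\sqrt k.
\]
For any fixed $\alpha>0$, Theorem \ref{thm:main} now settles the case $k\ge e^{\alpha d}$. For $k<e^{\alpha d}$ take $M:=12d^3e^{\alpha d}$. By a union bound, \eqref{eq:comp} and (iv),
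\[
\VV(F_k)\le a_k\le\zeta(S^c)+k\int_Sq_\mu\,\dint\zeta\le e^{-\alpha d}+Cd^3e^{2\alpha d-cd},
\]
which suffices if $\alpha$ is a small absolute constant.
\end{proof}

For example, for $k=\lfloor(d/(2x))^{d/2}\rfloor$ uniform points in the ball, with $x>0$ fixed, it is shown in \cite{BKT} that $\EE[F_k]\to e^{-x}$ as $d\to\infty$. By the corollary, the volume fraction itself converges to $e^{-x}$ in $L^2$. We next show in which respects Theorem \ref{thm:main} cannot be improved.

\begin{proposition}[Lower bounds]\label{prop:lower}
\begin{itemize}
\item[]
\item[(a)] In model {\rm(LC)}, every log-concave measure satisfies $e^{-Cd}\le\sup_{\gamma>0}\VV(F)\le Ce^{-cd}$.
\item[(b)] In model {\rm(In)}, let $K$ be a simplex and let $\gamma$ be such that $\EE[F]=1/2$. Then
\[
\PP(F\ge\EE[F]+1/4)\ge e^{-Cd^2\log d}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) Only the lower bound is left. Write $a(\gamma):=\EE[F]$ and $\gamma_1:=4de^{C_1d}$. From \eqref{eq:deep} and \eqref{eq:outside} we get $a(\gamma_1)\ge e^{-C_1d}/2$. Differentiating the Poisson weights shows that
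\[
\gamma a'(\gamma)=\Cov(F,\eta(\RR^d))\le\sqrt{\gamma\VV(F)}.
\]
Since $a(0)=0$, it follows that $a(\gamma_1)\le2\sqrt{\gamma_1}\,\sup_\gamma\sqrt{\VV(F)}$, as required.

(b) We have $\gamma\ge1$, since otherwise $\EE[F]\le\PP(\eta(\RR^d)\ge2)<1/2$. Let $\varepsilon:=1/(8(d+1))$. The $d+1$ corners of $K$ in which one barycentric coordinate is at least $1-\varepsilon$ are disjoint, and each has measure $\varepsilon^d$. With probability at least $(\varepsilon^d/2)^{d+1}$ each of them contains a point of $\eta$. By Gershgorin's theorem, all eigenvalues of the matrix of barycentric coordinates of $d+1$ such points have modulus at least $1-2\varepsilon$. On this event, $F\ge(1-2\varepsilon)^{d+1}\ge3/4$.
\end{proof}

\begin{remark}[The upper tail]
Chebyshev's inequality gives $\PP(F\ge\EE[F]+t)\le C(e^d+\gamma)^{-c}/t^2$. So in model (LC) the largest possible value of $\PP(F\ge\EE[F]+1/4)$ lies between $e^{-Cd^2\log d}$ and $Ce^{-cd}$. We do not know its true order.
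\end{remark}

\begin{remark}[General measures]\label{rem:general}
Some geometric assumption is needed, even if $\mu=\zeta$. Spread mass $1-1/\gamma$ uniformly on the unit sphere and mass $1/\gamma$ uniformly on the concentric sphere of radius $r>1$. With probability $1/e$ the outer sphere carries no point, and then $F=0$. Otherwise, with probability tending to one as first $\gamma\to\infty$ and then $r\to\infty$, the polytope covers almost a half of the unit sphere or more. Thus in every dimension $d\ge2$ the variance can exceed a positive absolute constant.
\end{remark}

\section{Applications to further geometric functionals}\label{sec:appl}

\subsection{Intrinsic volumes}

By Kubota's formula, the \textbf{$i$-th intrinsic volume} $V_i(A)$ of a compact convex set $A\subset\RR^d$ is a constant multiple of the mean $i$-dimensional volume of its projection $A_E$ onto a uniform random $i$-dimensional subspace $E$. For the normalized functional below, \cite[Proposition 5.2]{GST} has the variance parameters $i+1$ and $\gamma$.

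\begin{theorem}[Self-averaging of the intrinsic volumes]\label{thm:intrinsic}
There are absolute constants $c,C>0$ with the following property. Consider model {\rm(In)} with $1\le i\le d$, or model {\rm(Bd)} with $C\log d\le i\le d$, and let $F:=V_i(\conv(\eta))/V_i(K)$. Then, for all $\gamma>0$ and $t\ge0$,
\[
\VV(F)\le Ce^{-ci}\qquad\text{and}\qquad\PP(F\le\EE[F]-t)\le2\exp\{-ce^{ci}t^2\}.
\]
\end{theorem}
\begin{proof}
Put $M:=e^{\alpha i}$ for a small absolute constant $\alpha>0$. We may assume that $i$ exceeds a large absolute constant. In model (Bd) the restriction on $i$ ensures that $12d^3+1\le\sqrt M$.

Let $\zeta_E$ be the uniform distribution on $K_E$. Then $F=\int\zeta_E(P_E)\,\pi(\dint E)$, where $\pi$ is the probability measure on the Grassmannian with density proportional to the volume of $K_E$. The projection $\lambda_E$ of $\lambda$ is log-concave with support $K_E$. The projection $\mu_E$ of $\mu$ is $M$-comparable to it on $S_E$, and $P_E$ is the convex hull of a Poisson process with intensity measure $\gamma\mu_E$. Moreover, $\zeta_E(S_E^c)$ vanishes in model (In) and is at most $12d^3/M$ in model (Bd).

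We apply Proposition \ref{prop:diff} in $E$, with $n=i$. By \eqref{eq:capsB}, $\nu\le Ce^{-ci}M^{4C_0}\le M^{-2}$ if $\alpha$ is small and $i$ is large. The resulting functionals $G_E,U_E,U'_E$ thus satisfy the bounds required in Lemma \ref{lem:remove} with $v=M^{-1/2}$. By Jensen's inequality so do their $\pi$-averages, and the lemma gives the result.
\end{proof}

\begin{remark}
In model (In) the exponent cannot be of larger order than $i$ uniformly in $K$ and $\gamma$. For $i\ge2$, take $K=K'\times[0,\varepsilon]^{d-i}$ with a convex body $K'\subset\RR^i$. As $\varepsilon\to0$, continuity of $V_i$ shows that $F$ converges in distribution to the volume fraction for $K'$, to which Proposition \ref{prop:lower} (a) applies.
\end{remark}

\subsection{Missed volume and number of vertices}

For large $\gamma$ the missed volume fraction $1-F$ is small, and its fluctuations should be compared with its mean. We work in model (In), write $q=q_\lambda$, and let $w(s):=\lambda(q\le s)$ be the measure of the \textbf{wet part}. A half-space of measure $s$ consists of points of depth at most $s$, so $w(s)\ge s\wedge1$. Doubling of $w$ is classical in fixed dimension \cite{BL}, see also \cite{Pafis2}. We need to control the constant.

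\begin{lemma}[Doubling]\label{lem:doubling}
For every convex body in $\RR^d$ and every $s>0$ one has $w(2s)\le e^{Cd}w(s)$.
\end{lemma}
\begin{proof}
We may assume $s<1/2$. Let $A:=\{s<q\le2s\}$ and $B:=\{e^{-C_1d}s\le q\le s\}$. Consider the pairs $(z,y)\in A\times B$ which lie in a common half-space of measure at most $2s$.

Given $z\in A$, choose a half-space $H\ni z$ of measure $2s$ and a half-space $H'\subset H$ of measure $s$. Applying \eqref{eq:deep} to $\lambda$ conditioned on $H'$, we see that the partners of $z$ have measure at least $e^{-C_1d}s$. Given $y\in B$, choose a half-space $H_0\ni y$ of measure at most $2s$. The partners of $y$ belong to $N_{p,R}(H_0)$ with $p=2s$ and $R=2e^{C_1d}$. By \eqref{eq:capsA} and $\beta\le e\sqrt d$ they have measure at most $e^{Cd}s$. Fubini's theorem now gives $\lambda(A)\le e^{Cd}\lambda(B)\le e^{Cd}w(s)$.
\end{proof}

\begin{theorem}[Relative variance]\label{thm:relative}
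There are absolute constants $c,C>0$ such that in model {\rm(In)}, for every convex body and every $\gamma>0$, the volume fraction $F$ and the number $f_0$ of vertices of $\conv(\eta)$ satisfy
\[
\VV(F)\le Ce^{-cd}\,(1-\EE[F])^2\qquad\text{and}\qquad\VV(f_0)\le2\EE[f_0]+Ce^{-cd}\,(\EE[f_0])^2.
\]
\end{theorem}
\begin{proof}
Put $m:=1-\EE[F]$. By \eqref{eq:trivial},
\begin{equation}\label{eq:m}
1\wedge\gamma^{-1}\le w(1/\gamma)\le em.
\end{equation}
We use \eqref{eq:dec} with $M:=3e^{\alpha d}$, where $\alpha>0$ is a small absolute constant, and treat the three random terms separately.

By \eqref{eq:m}, $p\le eM^2m$. Since $\beta\le e\sqrt d$, inequality \eqref{eq:capsA} gives $M\nu\le Cm/M$ if $\alpha$ is small. Also $G\le1-F$, so $\EE[G]\le m$. The Poincar\'e inequality and \eqref{eq:grad} yield $\VV(G)\le(\VV(G)+Cm^2)/M$, that is, $\VV(G)\le Cm^2/M$.

Next, $U'\le w(1/\gamma)$, and $\EE[U']\le w(1/\gamma)/M$ by \eqref{eq:trivial}. Hence $\EE[(U')^2]\le e^2m^2/M$.

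By Lemma \ref{lem:thin}, the indicator $\one\{z\notin P\}-J_z$ has mean at most $2^de^{-\max\{M,\gamma q(z)\}/2}$. Minkowski's inequality therefore gives
\[
(\EE[U^2])^{1/2}\le2^{d/2}e^{-M/8}\int e^{-\gamma q/8}\,\dint\lambda.
\]
Splitting the integral at the levels $q=2^k/\gamma$ and using Lemma \ref{lem:doubling}, we bound it by
\[
w(1/\gamma)\Big(1+\sum_{k\ge1}e^{Cdk-2^k/16}\Big)\le e^{C'd^2}m,
\]
where we used $Cdk\le C^2d^2+k^2$. Since $M\ge e^{\alpha d}$, it follows that $\EE[U^2]\le Ce^{-d}m^2$. This proves the first assertion.

For the second we use an identity known from \cite{BaldinReiss}. Put $u(x,\eta):=\one\{x\notin\conv(\eta)\}$. Then almost surely
\[
f_0-\gamma(1-F)=\int u(x,\eta-\delta_x)\,\eta(\dint x)-\gamma\int u(x,\eta)\,\lambda(\dint x).
\]
The Mecke formula gives $\EE[f_0]=\gamma m$. The second moment formula for Kabanov--Skorohod integrals \cite{Last} gives
\[
\EE\big[(f_0-\gamma(1-F))^2\big]=\gamma m+\gamma^2\,\EE\iint D_yu(x,\eta)\,D_xu(y,\eta)\,\lambda(\dint x)\lambda(\dint y).
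\]
The integrand vanishes unless $x,y\notin P$ and $\conv(P\cup\{x\})=\conv(P\cup\{y\})$, which forces $x=y$. So the last term is zero, and $\VV(f_0)\le2\gamma m+2\gamma^2\VV(F)$. The first assertion completes the proof.
\end{proof}

\end{document}
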